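# The Price of Using a Group's Own Labels in Conformalized Interval Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformalized interval arithmetic predicts the sum of the unknown labels in a group when each label is revealed by a fair coin flip. Its interval ignores the labels revealed in the target group, which can make it far too long. Intervals that use those labels are hard to calibrate, because their scores involve both halves of a group. We determine the cost of calibrating them from $K$ other disjoint groups, for fixed miscoverage $\alpha<1/2$ and large $K$. Suppose that residuals lie in $[-1,1]$ and that groups have at most $m$ members, where $m\ge100\log K$. A randomized procedure then makes any interval rule valid for exchangeable groups. For i.i.d. groups, its expected length exceeds that of the ideally calibrated rule by $O(\sqrt m\,\log\log K/\sqrt{\log K})$. For an explicit rule, every valid interval procedure has a worst-case excess of this order. For intervals recentered by a fixed positive multiple of the revealed residual sum, we remove both boundedness assumptions and show that the optimal slack in the quantile level has order $1/\sqrt{\log K}$.

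## 1 Introduction

Conformal prediction (Vovk, Gammerman, and Shafer 2005) turns the output of a black-box model into a prediction set with guaranteed coverage. Luo and Zhou (2025) extended it to the sum of the unknown labels in a group. Their method is Conformal Interval Arithmetic (CIA) with symmetric calibration. If each index goes to the calibration set or the test set by a fair coin, then the two halves of a group have residual sums with the same distribution. The revealed halves of $K$ groups can therefore calibrate an interval for the hidden half of another group.

This interval makes no use of the revealed half of the target group. If a model underestimates every revealed label in a county, it probably underestimates the hidden labels there too. Correcting for such group effects is the basis of small area estimation (Fay and Herriot 1979). For groups of size $m$, it can reduce the length of the interval from order $m$ to order $\sqrt m$. However, the score of a corrected interval depends on both halves of a group. Once $m$ is well above $\log_2K$, typically no such score is observed in the whole dataset, and swapping the halves does not help.

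We ask how much of this improvement is available to a distribution-free method. Our procedure hides a few more labels, with probabilities that depend on their residuals. The likelihood ratio of this operation contains the sum of the labels that were hidden from the start. This gives access to the joint distribution of that sum and any function of the revealed data, down to a resolution of about $\sqrt{m/\log K}$. A matching construction shows that the resulting excess length cannot be improved.

Our contributions, for disjoint groups, fixed $\alpha<1/2$ and large $K$, are as follows.

1. For residuals in $[-1,1]$ and a bound $m\ge\log K$ on the group sizes, we give a randomized procedure that calibrates an arbitrary interval rule. It is valid for exchangeable groups. For i.i.d. groups, its excess length is $O(\sqrt m\,\log\log K/\sqrt{\log K})$ (Theorem 1).
2. For $m\ge100\log K$, we prove a matching lower bound, including the factor $\log\log K$. It holds for one natural rule and against all valid interval procedures (Theorem 2).
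3. For recentering by any fixed positive multiple of the revealed residual sum, with unrestricted residuals and group sizes, we show that the optimal slack in the quantile level is $\Theta(1/\sqrt{\log K})$ for i.i.d. groups (Theorem 3). The multiple zero, which gives CIA, has polynomially small slack.

## 2 Preliminary and Problem Setup

### 2.1 Symmetric Calibration

We use the setting of Theorem 1 of Luo and Zhou (2025). The fitted model is fixed, and $r_i=y_i-\hat y_i$ are its residuals. The finite index sets $S_1,\dots,S_{K+1}$ are disjoint, and $Z_k=(x_i,y_i)_{i\in S_k}$ is the $k$th group. Independent fair coins, also independent of the groups, divide each $S_k$ into $S_k^{\rm cal}$ and $S_k^{\rm test}$. The *view* $V_k$ consists of all features in the group, this division, and the labels in $S_k^{\rm cal}$. Write

$$O_k=\sum_{i\in S_k^{\rm cal}}r_i,\qquad H_k=\sum_{i\in S_k^{\rm test}}r_i,\qquad T_k=H_k+O_k,\qquad D_k=H_k-O_k .$$

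We drop the subscript for a generic group, and write $O(V)$ for the revealed sum in a view $V$. Predicting the sum of the unknown labels in $S_{K+1}$ is equivalent to predicting $H_{K+1}$. CIA uses $[-Q,Q]$, where $Q$ is the $\lceil(K+1)(1-\alpha)\rceil$th smallest of $|O_1|,\dots,|O_K|$.

Throughout, $\alpha\in(0,1/2)$ is fixed, $\log$ is the natural logarithm, and $|I|$ is the length of an interval $I$.

### 2.2 Problem Setup and a Naive Approach

Let $\mathcal P_m$ be the set of laws of a group with at most $m$ members and all residuals in $[-1,1]$. Dependence within a group is unrestricted. A *procedure* is a possibly randomized map from $V_1,\dots,V_{K+1}$ to an interval $\mathcal C$. It is *valid on* $\mathcal P_m$ if

$$\mathbb P(H_{K+1}\in\mathcal C)\ge1-\alpha$$

whenever the groups are i.i.d. from some $P\in\mathcal P_m$.

A *rule* is a map $\Gamma(V)=[\gamma^-(V),\gamma^+(V)]$, where $\gamma^-\le\gamma^+$ are bounded measurable functions of one view. It could be the predictive interval of a random effects model, or a network trained on separate data. Its score is $s=\operatorname{dist}(H,\Gamma(V))$, the positive part of the score of Romano, Patterson, and Candès (2019). Define

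$$q_\beta(P)=\inf\{t\ge0:\mathbb P(s\le t)\ge1-\beta\}.$$

An oracle that knows $P$ widens the rule by $q_\alpha(P)$ at each end. Its expected length is

$$\mathcal L(\Gamma,P)=\mathbb E|\Gamma(V)|+2q_\alpha(P).$$

The price of calibration is

$$\mathcal R(K,m)=\sup_\Gamma\ \inf_{\mathcal C\text{ valid on }\mathcal P_m}\ \sup_{P\in\mathcal P_m}\big\{\mathbb E|\mathcal C|-\mathcal L(\Gamma,P)\big\}.$$

The procedure in the infimum need not be obtained by widening $\Gamma$.

A naive approach uses concentration alone. Given the group, $D$ is a sum of the residuals with independent random signs. By Hoeffding's inequality, the interval

$$J_\varepsilon=\Big[O_{K+1}-\sqrt{2m\log(2/\varepsilon)},\ O_{K+1}+\sqrt{2m\log(2/\varepsilon)}\Big]\tag{1}$$

misses $H_{K+1}$ with probability at most $\varepsilon$. Hence $\mathcal R(K,m)=O(\sqrt m)$. This bound does not improve with $K$, and $\sqrt m$ is often the order of the entire oracle length.

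## 3 Tilted Thinning

Fix a group with index set $S$, where $|S|\le m$ and all $|r_i|\le1$. Let $0<a\le1/10$ and $z\in[-a,a]$, and put

$$w_i=e^{a+zr_i}-1\in[0,1).$$

To *thin a view at $z$*, move each calibration index $i$ to the test set independently with probability $w_i$. Let $V^z$ be the new view and $A$ its calibration set. Give it the weight

$$\omega=e^{-a(|S|-2|A|)}\prod_{i\in A}(1-w_i^2)^{-1}.$$

Both operations use only the original view. Nevertheless, the weighted view carries information about the hidden sum.

**Proposition 1.** *For every such group and every bounded function $f$ of a view,*

$$\mathbb E[\omega f(V^z)]=\mathbb E\big[e^{z(H-O)}f(V)\big],\qquad \mathbb E\omega^2\le e^{13a^2m}.$$

No regularity of $f$ is needed, which is why arbitrary rules can be handled. The variance bound lets us average over $K$ groups as long as $a^2m$ is a small multiple of $\log K$.

## 4 Tilted Calibration

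Proposition 1 provides real exponential moments of $D$. We convert them into a smoothed distribution function of the score by polynomial interpolation. Set

$$\varepsilon=\frac1{\log K},\quad a=\sqrt{\frac{\log K}{200m}},\quad d=\Big\lceil\frac{\log K}5\Big\rceil,\quad n=\lceil\log\log K\rceil,\quad\tau=\frac{8n}a .$$

Let $z_j=-a+2aj/d$ for $j=0,\dots,d$, and let $\ell_j$ be the Lagrange basis polynomials at these nodes. Write $\operatorname{sinc}v=(\sin v)/v$, and let $\phi$ be the probability density proportional to $\operatorname{sinc}^{2n}(ax/(2n))$. With $\partial$ denoting differentiation, define

$$\phi_j=\ell_j(-\partial)\phi,\qquad\Psi_j(t)=\int_{-\infty}^t\phi_j(x)\,dx .$$

**Algorithm 1: CIA with Tilted Calibration**

**Input:** views $V_1,\dots,V_{K+1}$, a rule $\Gamma=[\gamma^-,\gamma^+]$, the size bound $m$, and $\alpha$.

1. For $k\le K$ and $0\le j\le d$, thin $V_k$ at $z_j$ to obtain a view $V_{kj}$ and a weight $\omega_{kj}$.
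2. For $\gamma\in\{\gamma^-,\gamma^+\}$, compute
$$\hat G_\gamma(t)=\frac1K\sum_{k=1}^K\sum_{j=0}^d\omega_{kj}\,\Psi_j\big(t-O(V_{kj})+\gamma(V_{kj})\big).$$
3. Set $\hat G(t)=\hat G_{\gamma^+}(t)-\hat G_{\gamma^-}(-t)$.
4. Set $Q=\tau+\inf\{t\ge0:\hat G(t)\ge1-\alpha-2\varepsilon\}$, with $\inf\emptyset=\infty$.
5. With probability $6\varepsilon/\alpha$, output $\mathcal C=J_\varepsilon$. Otherwise output
$$\mathcal C=J_\varepsilon\cap\big[\gamma^-(V_{K+1})-Q,\ \gamma^+(V_{K+1})+Q\big].$$

Step 4 aims slightly below the nominal level, since the quantile function of the score may jump just above that level. Step 5 restores the missing coverage at a small cost in length.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for $K\ge K_0(\alpha)$, $m\ge\log K$ and every rule $\Gamma$. Suppose the groups are exchangeable, have at most $m$ members, and have residuals in $[-1,1]$. Then Algorithm 1 satisfies*

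$$\mathbb P(H_{K+1}\in\mathcal C)\ge1-\alpha .$$

*If the groups are also i.i.d. with law $P$, then*

$$\mathbb E|\mathcal C|\le\mathcal L(\Gamma,P)+C\,\frac{\sqrt m\,\log\log K}{\sqrt{\log K}} .$$

## 5 A Matching Lower Bound

Consider the rule $\Gamma_0(V)=\{-O(V)\}$. It predicts that the model is right about the total of the whole group, and its score is $|T|$. This is the score that Luo and Zhou use in their Proposition 1, where the calibration groups are fully observed.

We construct two laws with nearly identical views. Under the first, $T$ lies in a short interval with probability just above $1-\alpha$, and nearly all the remaining mass is far away. Under the second, a mass of about $\eta$ has moved a distance of order $\log(1/\eta)\sqrt{m/\log K}$ beyond the short interval. A valid procedure must either cover the displaced mass or sometimes reach the distant mass. When $\eta$ is a small negative power of $\log K$, both choices are costly.

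**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $K\ge K_0(\alpha)$ and $m\ge100\log K$. There is a law $P_0\in\mathcal P_m$ such that, for i.i.d. groups from $P_0$, every interval procedure valid on $\mathcal P_m$ satisfies*

$$\mathbb E|\mathcal C|\ge\mathcal L(\Gamma_0,P_0)+c\,\frac{\sqrt m\,\log\log K}{\sqrt{\log K}} .$$

*Together with Theorem 1, this gives, uniformly in this range,*

$$\mathcal R(K,m)\asymp\frac{\sqrt m\,\log\log K}{\sqrt{\log K}} .$$

**Remark.** The logarithmic rate arises because the scores are unobserved. Given $K$ i.i.d. copies of the score, one can take $\hat G$ to be their empirical distribution function, with $\tau=0$ and $\varepsilon=\sqrt{(\log K)/K}$. The proof of Theorem 1 and the Dvoretzky–Kiefer–Wolfowitz inequality then give excess length $O(\sqrt m\,\log K/\sqrt K)$. Symmetric calibration supplies such copies for the rule $\Gamma\equiv\{0\}$.

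## 6 Extensions

### 6.1 Unbounded Residuals and Group Sizes

The simplest correction for a group effect is linear. Fix $\lambda>0$ and consider intervals

$$[\lambda O_{K+1}-Q,\ \lambda O_{K+1}+Q],\tag{2}$$

where the radius $Q\in[0,\infty]$ is a possibly randomized function of all the views. In this section, $q_\beta(P)$ refers to the score $|H-\lambda O|$. The law $P$ may be any law of a finite group, with no bound or moment condition on its size or residuals.

Since there is no natural unit of length, we measure efficiency by the quantile level. We say that $Q$ has *slack* $\varepsilon$ if, for i.i.d. groups from every $P$,

$$\mathbb P\big(Q\le q_{\alpha-\varepsilon}(P)\big)\ge1-\varepsilon .$$

At $\lambda=0$, Hoeffding's inequality shows that CIA has slack $O(\sqrt{(\log K)/K})$.

### 6.2 Optimal Slack

Tilted thinning needs bounded residuals, so we use a different estimator here. The largest $\Theta(\log K)$ residuals of each group are handled by extrapolating in the probability that they are hidden. The contribution of the other residuals is replaced by an observable sum with the same mean and variance.

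**Theorem 3.** *Fix $\lambda>0$. There are $c,C>0$, depending only on $\lambda$ and $\alpha$, such that the following statements hold for $K\ge K_0(\lambda,\alpha)$.*

*(a) There is a randomized radius $Q$ with slack $C/\sqrt{\log K}$ for which (2) has coverage at least $1-\alpha$ for all exchangeable groups.*

*(b) Suppose (2) has coverage at least $1-\alpha$ for all i.i.d. groups, and let $\varepsilon=c/\sqrt{\log K}$. Then, for i.i.d. groups from some law $P_0$ with group size $O(\log K)$,*

$$\mathbb P\big(Q>(1+\varepsilon)\,q_{\alpha-\varepsilon}(P_0)\big)>\varepsilon .$$

Thus every fixed positive weight on the group's own labels, however small, changes the optimal slack from polynomial to logarithmic. Among the nonnegative weights, only the one used by CIA admits a polynomial rate.

## 7 Related Work

**Conformal Prediction for Sums and Groups.** The closest work is Luo and Zhou (2025), whose model we use. They prove coverage, but give no bound on length. Lee, Tchetgen Tchetgen, and Dobriban (2024) cover sums and other functions of a test batch using exchangeability of individual observations. Dunn, Wasserman, and Ramdas (2023), Dobriban and Yu (2023), and Mallick et al. (2026) use observations from the target group to predict a further observation in a hierarchical model. In those settings, comparable scores can be computed from the observed data. Our target is the entire hidden half of a group, and its score is in general unavailable for every group.

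**Small Area Estimation.** Zhang and Tuoto (2026) obtain conformal intervals for area means by giving weight exactly $1/2$ to a direct estimate with symmetric error. In our model, the direct estimate of $T$ is $2O$, and their choice corresponds to $\lambda=0$. Theorem 3 determines the optimal slack for every larger weight in this model. We know of no earlier matching bounds for these weights or for general rules.

**Deconvolution.** Band-limited deconvolution kernels and lower bounds by high-frequency perturbation are classical (Carroll and Hall 1988; Stefanski and Carroll 1990; Fan 1991). With known Gaussian noise, the optimal Wasserstein rate is $(\log K)^{-1/2}$ (Dedecker and Michel 2013). We borrow both techniques, along with moment matching as in Cai and Low (2011). Those results do not apply directly here. The law of the noise $D$ is unknown and varies with the group, and the rule may depend arbitrarily on the same coins that generate $D$. Proposition 1 resolves this difficulty. It is analogous to the exponential tilting identity behind Tweedie's formula (Efron 2011).

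**Extrapolation from Subsamples.** Analytic extrapolation under Bernoulli sampling appears in population recovery (Polyanskiy, Suresh, and Wu 2017). Jana, Polyanskiy, and Wu (2020) use it to find a sharp logarithmic rate for the profile of a finite population. The proof of Theorem 3(a) also draws on two older ideas: degrading the data further and extrapolating back (Cook and Stefanski 1994), and separating the large and small coefficients of a linear form (Servedio 2007).

## 8 Application: Group Average Prediction

Suppose each group has $m$ members and $r_i=b_k+e_i$ for $i\in S_k$, where all $b_k$ and $e_i$ are independent and uniform on $[-1/2,1/2]$. Let $K\to\infty$ with $m\ge\log K$.

Here $H/m$ converges in distribution to $b_1/2$. Any interval centered at zero with coverage $1-\alpha$, including CIA, therefore has expected length $\Omega(m)$. The corresponding interval for the group average does not shrink.

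For the rule $\Gamma(V)=\{O(V)\}$, the score is $|D|$. The variable $D/\sqrt m$ converges in distribution to $(b_1^2+1/12)^{1/2}$ times an independent standard normal, so the oracle length is $\Theta(\sqrt m)$. By Theorem 1, Algorithm 1 has at most $1+o(1)$ times this expected length. Its interval for the group average has expected length $O(m^{-1/2})$. It remains valid on all of $\mathcal P_m$, whether or not the random effects model holds.

## 9 Conclusion

For bounded residuals and disjoint i.i.d. groups, any rule that uses a group's revealed labels can be calibrated without seeing a complete group. When $m\ge100\log K$, the optimal worst-case excess length has order $\sqrt m\,\log\log K/\sqrt{\log K}$. For linear recentering with a fixed positive weight, the optimal slack has order $1/\sqrt{\log K}$ without any boundedness assumption. The constants and the thresholds $K_0$ in our proofs are very large. The results settle the rates, but we do not claim that the procedures are practical as stated.

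## Appendix A: Proof of Proposition 1

After thinning, the indices lie in the calibration set independently, with probabilities $(1-w_i)/2$. The probability of a given set $A$, multiplied by its weight, is

$$2^{-|S|}\prod_{i\in A}\frac{e^a}{1+w_i}\prod_{i\notin A}e^{-a}(1+w_i)=2^{-|S|}\exp\Big(z\sum_{i\notin A}r_i-z\sum_{i\in A}r_i\Big).$$

Multiplying by $f$ and summing over $A$ proves the identity. By independence,

$$\mathbb E\omega^2=\prod_{i\in S}\Big(\frac{1+w_i}2e^{-2a}+\frac{1-w_i}2\,\frac{e^{2a}}{(1-w_i^2)^2}\Big)\le\prod_{i\in S}\frac{\cosh2a}{(1-w_i^2)^2}.$$

For $a\le1/10$ we have $w_i^2\le(e^{2a}-1)^2\le5a^2\le1/20$, so $(1-w_i^2)^{-2}\le e^{11a^2}$. Finally, $\cosh2a\le e^{2a^2}$. ∎

## Appendix B: Proof of Theorem 1

The Fourier transform of $f$ is $\int e^{iux}f(x)\,dx$. We use two classical facts.

- **Bernstein's inequality** (Boas 1954, Chapter 11). If $f\in L^1(\mathbb R)$ has Fourier transform supported in $[-a,a]$, then $\|f'\|_1\le a\|f\|_1$.
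- **The Hermite–Genocchi formula** (de Boor 2005). For an entire function $f$ and $\zeta\in\mathbb C$,
$$f(\zeta)-\sum_{j=0}^df(z_j)\ell_j(\zeta)=\frac{\prod_j(\zeta-z_j)}{(d+1)!}\ \mathbb E f^{(d+1)}\Big(\theta_*\zeta+\sum_j\theta_jz_j\Big),$$
where $(\theta_*,\theta_0,\dots,\theta_d)$ is uniform on the probability simplex.

**Step 1: the kernels.** The transform of $\phi$ is supported in $[-a,a]$. Let $\xi$ have density $\phi$ and be independent of everything else. We have $\int_{|v|>4}\operatorname{sinc}^{2n}v\,dv\le8\cdot16^{-n}$ and $\int_{|v|\le1}\operatorname{sinc}^{2n}v\,dv\ge2(0.7)^n$. Therefore

$$\mathbb P(|\xi|>\tau)\le4(11.2)^{-n}\le e^{-n}\le\varepsilon.\tag{3}$$

By Bernstein's inequality, each operator $-\partial-z_j$ has $L^1$ norm at most $2a$ on functions whose transforms are supported in $[-a,a]$. The nodes have spacing $2a/d$, so

$$\sum_j\|\phi_j\|_1\le\sum_j\frac{d^d}{j!\,(d-j)!}=\frac{(2d)^d}{d!}\le(2e)^d\le2eK^{0.34}.\tag{4}$$

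For real $x$, apply the Hermite–Genocchi formula to $f(\zeta)=e^{\zeta x}$ at $\zeta=iu$. Multiply by the transform of $\phi$ and invert. With $g=\prod_j(-\partial-z_j)\phi$, this gives

$$\phi(\cdot-x)-\sum_je^{z_jx}\phi_j=\frac{x^{d+1}}{(d+1)!}\,\mathbb E\big[e^{x\sum_j\theta_jz_j}\,g(\cdot-\theta_*x)\big].$$

Since $\|g\|_1\le(2a)^{d+1}$,

$$\Big\|\phi(\cdot-x)-\sum_je^{z_jx}\phi_j\Big\|_1\le\frac{(2a|x|)^{d+1}}{(d+1)!}e^{a|x|}\le2^{-d-1}e^{5a|x|}.\tag{5}$$

**Step 2: the estimation error.** In this step, $Z_1,\dots,Z_K$ are independent but need not be identically distributed. In particular, they may be deterministic. Fix $\gamma\in\{\gamma^-,\gamma^+\}$, put $Y(V)=O(V)-\gamma(V)$, and define

$$G_\gamma(t)=\frac1K\sum_k\mathbb P\big(H_k-\gamma(V_k)+\xi\le t\big)=\frac1K\sum_k\mathbb E\int_{-\infty}^{t-Y(V_k)}\phi(x-D_k)\,dx .$$

Since $m\ge\log K$, we have $a\le1/10$. Proposition 1 gives

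$$\mathbb E\hat G_\gamma(t)=\frac1K\sum_k\mathbb E\int_{-\infty}^{t-Y(V_k)}\sum_je^{z_jD_k}\phi_j(x)\,dx .$$

Also, $\mathbb Ee^{5a|D_k|}\le2e^{25a^2m/2}=2K^{1/16}$. By (5),

$$\sup_t|\mathbb E\hat G_\gamma(t)-G_\gamma(t)|\le2^{-d}K^{1/16}\le K^{-1/14}.$$

For any independent pairs $(\omega_k,Y_k)$,

$$\mathbb E\sup_t\Big|\sum_k\big(\omega_k\mathbf 1\{Y_k\le t\}-\mathbb E[\omega_k\mathbf 1\{Y_k\le t\}]\big)\Big|\le4\Big(\sum_k\mathbb E\omega_k^2\Big)^{1/2}.\tag{6}$$

To see this, symmetrize with random signs, which costs a factor of two. Then condition on the pairs, sort the $Y_k$, and apply Doob's $L^2$ inequality to the partial sums.

Now $\Psi_j(t-Y)=\int\phi_j(x)\mathbf 1\{Y\le t-x\}\,dx$. Combining (4), (6) and Proposition 1,

$$\mathbb E\sup_t|\hat G_\gamma(t)-\mathbb E\hat G_\gamma(t)|\le2eK^{0.34}\cdot4K^{-1/2+13/400}\le22K^{-1/8}.$$

Let $G(t)=K^{-1}\sum_k\mathbb P\big(\operatorname{dist}(H_k+\xi,\Gamma(V_k))\le t\big)$ for $t\ge0$. Because $\xi$ has a density, $G(t)=G_{\gamma^+}(t)-G_{\gamma^-}(-t)$. Hence

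$$\mathbb E\sup_{t\ge0}|\hat G(t)-G(t)|\le46K^{-1/14}.\tag{7}$$

**Step 3: locating $Q$.** We treat two settings together.

- For i.i.d. groups, let $F$ be the distribution function of the score, and let $G$ be as above.
- For exchangeable groups, condition on $Z_1,\dots,Z_{K+1}$. Let $F$ be the average of the $K+1$ conditional distribution functions of the scores, and also average over all $K+1$ groups in the definition of $G$. This changes $G$ by at most $1/(K+1)$.

In both settings, let $q_\beta$ be the $(1-\beta)$-quantile of $F$. Take $K$ large enough that $47K^{-1/14}\le\varepsilon^2$ and $6\varepsilon\le\alpha$. By (7) and Markov's inequality, the event $E=\{\sup_{t\ge0}|\hat G(t)-G(t)|\le\varepsilon\}$ has probability at least $1-\varepsilon$. By (3),

$$G(t+\tau)\ge F(t)-\varepsilon,\qquad F(t+\tau)\ge G(t)-\varepsilon\qquad(t\ge0).$$

On $E$, the first inequality gives $\hat G(q_\alpha+\tau)\ge1-\alpha-2\varepsilon$, so $Q\le q_\alpha+2\tau$. The function $\hat G$ is continuous, so the infimum defining $Q$ is attained. The second inequality then gives $F(Q)\ge1-\alpha-4\varepsilon$. Thus

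$$q_{\alpha+4\varepsilon}\le Q\le q_\alpha+2\tau\quad\text{on }E.\tag{8}$$

**Step 4: coverage and length.** In the exchangeable setting, $q_\beta$ is a symmetric function of the groups. The score $s_{K+1}$ of the target group therefore satisfies

$$\mathbb P(s_{K+1}>q_\beta)=\mathbb E[1-F(q_\beta)]\le\beta.\tag{9}$$

By (8) and (9), $\mathbb P(s_{K+1}>Q)\le\alpha+5\varepsilon$. Using (1),

$$\mathbb P(H_{K+1}\notin\mathcal C)\le\varepsilon+(1-6\varepsilon/\alpha)(\alpha+5\varepsilon)\le\alpha .$$

In the i.i.d. setting, (8) and the inclusion $\mathcal C\subseteq J_\varepsilon$ give

$$\mathbb E|\mathcal C|\le\mathcal L(\Gamma,P)+4\tau+(\varepsilon+6\varepsilon/\alpha)|J_\varepsilon| .$$

The last term is $O(\alpha^{-1}\sqrt{m\log\log K}/\log K)$, which is at most $\tau$ for $K\ge K_0(\alpha)$. Since $\tau=8\lceil\log\log K\rceil\sqrt{200m/\log K}$, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

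We use groups of exactly $m$ members with constant features. All asymptotic statements are as $K\to\infty$, uniformly in $m\ge100\log K$. Within this proof, set

$$\Lambda=\log K,\quad b=10\sqrt{\Lambda/m},\quad h=\frac{e^{-12}}b,\quad n=\Big\lfloor\frac{\log\Lambda}{32}\Big\rfloor,\quad\eta=e^{-4n},\quad R=\frac{\sqrt m}{\Lambda^{1/4}} .$$

Then $b\le1$, $\eta\to0$ and $\eta\ge\Lambda^{-1/8}$. Moreover,

$$R/\sqrt m\le\eta^2,\qquad nh\asymp\sqrt{m/\Lambda}\,\log\Lambda=o(\eta R).\tag{10}$$

Let $p_l$ be the density of a sum of $l$ independent uniform variables on $[-1,1]$. It is symmetric and unimodal, and its transform is $\operatorname{sinc}^lu$. We have $|\operatorname{sinc}u|\le e^{-u^2/6}$ for $|u|\le\pi$, and $|\operatorname{sinc}u|\le1/|u|$ otherwise. For large $l$, these bounds, Fourier inversion and Chebyshev's inequality give

$$p_l(0)\asymp l^{-1/2},\qquad\|p_l'\|_\infty=O(1/l),\qquad\int_{|u|>b}|\operatorname{sinc}u|^l\,du=O\big(l^{-1/2}e^{-lb^2/12}\big).\tag{11}$$

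For the last estimate, bound one factor $|\operatorname{sinc}u|^{l/2}$ by $e^{-lb^2/12}$ and integrate the other.

**Step 1: two measures with equal moments.** By Lagrange interpolation, every polynomial $f$ of degree at most $n$ satisfies

$$f(10nh)=\sum_{j=0}^nc_jf(jh),\qquad c_j=\prod_{0\le i\le n,\ i\ne j}\frac{10n-i}{j-i}.$$

Here $c_n\ge10^n$ and $\sum_j|c_j|\le(20n)^n/n!\le(20e)^n\le e^{4n}$. The signed measure $\delta_{10nh}-\sum_jc_j\delta_{jh}$ has total mass zero. Let $\mu_1$ and $\mu_0$ be its positive and negative parts, normalized to be probability measures. They have the following properties.

- Their first $n$ moments agree.
- The measure $\mu_0$ is supported in $[0,nh]$.
- The measure $\mu_1$ has mass between $\eta$ and $1/5$ at $10nh$, and the rest of its mass is in $[0,nh]$.

Let $F_b$ be the Fejér probability density, whose transform is $(1-|u|/b)_+$. Put $v=2F_{2b}-F_b$. Then $\|v\|_1\le3$, and the transform of $v$ equals one on $[-b,b]$ and vanishes outside $[-2b,2b]$. Expand $v(\cdot-y)$ to order $n$ in $y$ and integrate against $\mu_1-\mu_0$. The polynomial terms cancel. Bernstein's inequality bounds the remainder, giving

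$$\|(\mu_1-\mu_0)*v\|_1\le6\,\frac{(2b\cdot10nh)^{n+1}}{(n+1)!}\le6(20e\,bh)^{n+1}\le\eta^2.\tag{12}$$

**Step 2: two laws of a group.** Let $U$ be the uniform density on $[0,h]$. For $j=0,1$, define

$$\nu_j=\big((1-\alpha)\mu_j+\alpha\delta_R\big)*U,\qquad f_j^*=\nu_j+\eta^{3/2}U .$$

Let $\chi=(1-\alpha)(\mu_1-\mu_0)*v*U$, with positive and negative parts $\chi_+$ and $\chi_-$. Set

$$f_0=f_0^*+\chi_+,\qquad f_1=f_1^*+\chi_- .$$

These functions are nonnegative, and $\|\chi\|_1\le\eta^2$ by (12). Their difference is

$$f_1-f_0=(1-\alpha)(\mu_1-\mu_0)*U-\chi .$$

It has $L^1$ norm at most $3$, and its transform vanishes on $[-b,b]$.

Let $P_j$ be the law of a residual vector with density $f_j(T)/N_j$ relative to the uniform law on $[-1,1]^m$, where $N_j=\int f_jp_m$. Under $P_j$, the total $T$ has density $f_jp_m/N_j$.

Each $f_j^*$ is supported in $[0,2R]$, where $p_m=p_m(0)(1+O(\eta^2))$ by (10) and (11). Also, $p_m\le p_m(0)$ everywhere. It follows that

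$$N_j=p_m(0)\big(1+\eta^{3/2}+O(\eta^2)\big)\asymp m^{-1/2}.\tag{13}$$

For large $K$, it also follows that

$$P_0\big(0\le T\le(n+1)h\big)=\frac{1-\alpha+\eta^{3/2}}{1+\eta^{3/2}}+O(\eta^2)\ge1-\alpha .$$

Consequently,

$$\mathcal L(\Gamma_0,P_0)\le2(n+1)h.\tag{14}$$

**Step 3: the views are nearly identical.** Condition on a split with $l$ test indices. Except with probability at most $e^{-m/8}\le K^{-12}$, we have $l\ge m/4$. Under $P_j$, the revealed residuals have density $(f_j*p_l)(O)/N_j$ relative to the uniform law. By Fourier inversion and (11),

$$\|(f_1-f_0)*p_l\|_\infty=O\big(m^{-1/2}e^{-mb^2/48}\big)=O(m^{-1/2}K^{-2}).$$

The constant $N_j$ is the average of $(f_j*p_l)(O)$ under the uniform law, so $|N_1-N_0|$ obeys the same bound. By (13), the two laws of one view are within $O(K^{-2})$ in total variation. The two laws of all $K+1$ views are therefore within $O(1/K)$.

**Step 4: a view says little about its own total.** Again fix a split with $l\ge m/4$. Under $P_1$, the revealed residuals and $T$ have joint density $f_1(t)p_l(t-O)/N_1$, relative to the uniform law times Lebesgue measure.

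Replacing $f_1$ by $f_1^*$ changes this density by $\int\chi_-p_m/N_1=O(\eta^2)$ in $L^1$. Then replacing $p_l(t-O)$ by $p_l(-O)$ changes it by $O(R/(lN_1))=O(\eta^2)$. The result is a product measure whose second factor is proportional to $f_1^*$, whatever the split. After normalization, that factor is within $O(\eta^{3/2})$ of $\nu_1$.

Averaging over splits, the law of $(V,T)$ under $P_1$ is within $o(\eta)$ in total variation of the product of the law of $V$ and $\nu_1$.

**Step 5: the length of a valid interval.** Let $\mathcal C$ be valid and put $I=\mathcal C+O_{K+1}$. This interval has the same length as $\mathcal C$, and it depends only on the views and independent randomness. Regarding $\nu_1$ as a probability measure, Step 4 gives

$$1-\alpha\le\mathbb P_{P_1}(T_{K+1}\in I)\le\mathbb E_{P_1}\nu_1(I)+o(\eta).\tag{15}$$

The measure $\nu_1$ is supported on the three blocks

$$[0,(n+1)h],\qquad[10nh,(10n+1)h],\qquad[R,R+h].$$

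The first two have total mass $1-\alpha$, and the third has mass $\alpha<1/2$. For large $K$, each block has mass at most $1-\alpha-\eta/2$.

If $|I|\le R/2$, then $I$ cannot meet both the third block and another block, so $\nu_1(I)\le1-\alpha$. If $|I|<8nh$, then $I$ meets at most one block, so $\nu_1(I)\le1-\alpha-\eta/2$. Substituting these bounds into (15) gives

$$\frac\eta2\,\mathbb P(|I|<8nh)\le\mathbb P(|I|>R/2)+o(\eta)$$

under $P_1$. By Step 3, the same inequality holds under $P_0$.

If $\mathbb P_{P_0}(|I|<8nh)\le1/2$, then $\mathbb E_{P_0}|I|\ge4nh$. Otherwise $\mathbb P_{P_0}(|I|>R/2)\ge\eta/5$ for large $K$, and (10) gives $\mathbb E_{P_0}|I|\ge\eta R/10\ge4nh$. In either case, (14) yields

$$\mathbb E_{P_0}|\mathcal C|-\mathcal L(\Gamma_0,P_0)\ge4nh-2(n+1)h\ge nh .$$

By (10), this is the required bound. ∎

## Appendix D: Proof of Theorem 3

Write $W=H-\lambda O$. Given the group, $W=\sum_ir_i\zeta_i$, where the $\zeta_i$ are independent and uniform on $\{1,-\lambda\}$. Implied constants may depend on $\lambda$ and $\alpha$.

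### Part (a)

We use two published results.

- **Erdős (1945).** If $|c_1|,\dots,|c_n|\ge\rho>0$, then $\sum_i\pm c_i$, with independent fair signs, lies in any given open interval of length $2\rho$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$.
- **Goldstein (2010).** If the $X_i$ are independent and centered, with total variance $\sigma^2>0$, then the Wasserstein-1 distance between $\sum_iX_i$ and $N(0,\sigma^2)$ is at most $\sigma^{-2}\sum_i\mathbb E|X_i|^3$.

Let $n=\lfloor(\log K)/280\rfloor$. Order the residuals of a group by decreasing absolute value, breaking ties by index, and append infinitely many zeros.

**Step 1: replacing the small residuals.** Let the $\zeta_i'$ be independent, equal to $0$ with probability $1/2$ and to each of $1-\lambda\pm\sqrt{2\lambda}$ with probability $1/4$. Both $\zeta_i$ and $\zeta_i'$ have mean $(1-\lambda)/2$ and second moment $(1+\lambda^2)/2$. Put

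$$X=\sum_{i>n}r_i\zeta_i,\qquad X'=\sum_{i>n}r_i\zeta_i',\qquad W'=\sum_{i\le n}r_i\zeta_i+X' .$$

If $r_{n+1}=0$, then $W'=W$. Otherwise let $\rho=|r_n|>0$. The sums $X$ and $X'$ have equal means and variances, and their centered summands are $O(\rho)$. By Goldstein's bound, they can be coupled so that $\mathbb E|X-X'|=O(\rho)$, independently of $\zeta_1,\dots,\zeta_n$.

By Erdős's bound, $\sum_{i\le n}r_i\zeta_i$ lies in any interval of length $\rho$ with probability at most $n^{-1/2}$. It therefore lies between $t-X$ and $t-X'$ with probability at most $n^{-1/2}(1+\mathbb E|X-X'|/\rho)$. Applying this at $t$ and $-t$ gives, uniformly over groups,

$$\sup_t\big|\mathbb P(|W|\le t)-\mathbb P(|W'|\le t)\big|=O(n^{-1/2}).\tag{16}$$

**Step 2: an observable family.** For $x\in[0,1)$, scan the ordered residuals. Skip each independently with probability $x$, and accept it otherwise, until $n$ have been accepted. Multiply the accepted residuals by fresh copies of $\zeta_i$, the skipped ones by zero, and all later ones by copies of $\zeta_i'$. Call the sum $W^{(x)}$. Then $W^{(0)}$ has the law of $W'$.

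For $x\ge1/2$, we can generate $W^{(x)}$ from the view. Scan only the calibration residuals, in order, and accept each with probability $2(1-x)$. After the $n$th acceptance, multiply each remaining calibration residual by $1-\lambda\pm\sqrt{2\lambda}$, with a fair sign. If the list ends earlier, the remaining terms are zero. This gives the correct law, because the $n$th acceptance is a stopping time and the later assignment coins remain independent and fair.

There are $\binom{n+k-1}k$ scan patterns with $k$ skips, and each has probability $(1-x)^nx^k$. Hence

$$\Phi_t(x):=\mathbb P(|W^{(x)}|\le t)=(1-x)^n\sum_{k\ge0}\binom{n+k-1}kc_{k,t}\,x^k,$$

where $c_{k,t}\in[0,1]$ does not depend on $x$. Thus $\Phi_t$ extends analytically to the unit disk, with $|\Phi_t(x)|\le(2/(1-|x|))^n$.

**Step 3: extrapolation.** Let $x(w)=(1+2w)/(2+w)$. Then $x(-1/2)=0$, and $x(w)\in[1/2,1)$ for $w\in[0,1/10]$. For $|w|\le9/10$ we have $|x(w)|\le28/29$, so $|\Phi_t(x(w))|\le58^n$.

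Take $d=20n$ and nodes $w_j=j/(10d)$ for $j=0,\dots,d$. Let $\beta_j$ be the value at $-1/2$ of the $j$th Lagrange basis polynomial. By the residue theorem,

$$\Phi_t(0)-\sum_j\beta_j\Phi_t(x(w_j))=\frac1{2\pi i}\oint_{|w|=9/10}\frac{\Phi_t(x(w))}{w+1/2}\prod_j\frac{-1/2-w_j}{w-w_j}\,dw .$$

The right side has modulus at most $\frac94(3/4)^{d+1}58^n\le2^{-n}$. As in (4),

$$\sum_j|\beta_j|\le(12e)^d\le e^{70n}\le K^{1/4}.$$

For each $k\le K$ and each $j$, generate a variable $W_{kj}$ from $V_k$ as in Step 2, with $x=x(w_j)$. Set

$$\hat F(t)=\frac1K\sum_k\sum_j\beta_j\mathbf 1\{|W_{kj}|\le t\}.$$

Let $F$ and $q_\beta$ be as in either setting of Step 3 of Appendix B, now for the score $|W|$. By (16) and the interpolation bound, the bias of $\hat F$ is uniformly $O(n^{-1/2})$. By (6), its expected uniform deviation from its mean is at most $4K^{-1/4}$. Markov's inequality now shows that, for some $\varepsilon_0=O(1/\sqrt{\log K})$,

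$$\mathbb P\Big(\sup_t|\hat F(t)-F(t)|>\varepsilon_0\Big)\le\varepsilon_0 .$$

Take $Q=\inf\{t\ge0:\hat F(t)\ge1-\alpha+2\varepsilon_0\}$. Since $\hat F$ is right-continuous, with probability at least $1-\varepsilon_0$ we have

$$q_{\alpha-\varepsilon_0}\le Q\le q_{\alpha-3\varepsilon_0}.$$

The left inequality and (9) give coverage at least $1-\alpha$. The right inequality gives slack $3\varepsilon_0$.

### Part (b)

**Step 1: two laws with nearly identical views.** Put $u=2\pi/(1+\lambda)\in(0,2\pi)$ and $\varrho=|1+2\cos u|/3<1$. Let $m$ be the least integer with $((1+\varrho)/2)^m\le K^{-2}$, so that $m\asymp\log K$. Under $P_*$, let the $m$ residuals be independent and uniform on $\{-1,0,1\}$. Define $P_\pm$ by

$$\frac{dP_\pm}{dP_*}=\frac{1\pm\cos uT}{1\pm\mathbb E_*\cos uT}.$$

Given a view with $l$ test indices, $|\mathbb E_*[\cos uT\mid V]|\le\varrho^l$. The expectation of $\varrho^l$ is at most $K^{-2}$. Hence the laws of a view under $P_+$ and $P_-$ are within $O(K^{-2})$ in total variation.

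**Step 2: their scores differ.** Since $W=T-(1+\lambda)O$ and $O$ is an integer, $\cos(u|W|)=\cos uT$. Also, $\mathbb E_*\cos2uT=((1+2\cos2u)/3)^m\ge-3^{-m}$. Therefore

$$\mathbb E_+\cos(u|W|)-\mathbb E_-\cos(u|W|)=2\,\mathbb E_*\cos^2uT+o(1)\ge1-o(1).$$

Let $M=4(1+\lambda)$ and $B=M\sqrt m$. The densities above are at most $3$, and $\mathbb E_*W^2=m(1+\lambda^2)/3$. Thus $P_\pm(|W|>B)\le1/16$. For large $K$, the two expectations of $\cos(u\min\{|W|,B\})$ consequently differ by more than $1/2$. Let $F_\pm$ be the distribution functions of $|W|$. Integration by parts gives

$$\int_0^B|F_+(t)-F_-(t)|\,dt>\frac1{4\pi}.\tag{17}$$

Set $\theta=1/(4\pi(M+2))$. We claim that for some $t\in[0,B]$ and some ordering $(P^0,P^1)$ of $(P_+,P_-)$, the corresponding distribution functions satisfy

$$F^0(t)>F^1(t+\theta)+\theta/\sqrt m.\tag{18}$$

Otherwise, for every $t\in[0,B]$,

$$|F_+(t)-F_-(t)|\le\big(F_+(t+\theta)-F_+(t)\big)+\big(F_-(t+\theta)-F_-(t)\big)+\theta/\sqrt m .$$

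The integral of the right side over $[0,B]$ is at most $(2+M)\theta=1/(4\pi)$, which contradicts (17).

**Step 3: moving the difference to level $1-\alpha$.** Let $\varepsilon=\alpha\theta/(2M\sqrt m)$. Consider two deterministic groups of size $m$. The first has all residuals zero, so its score is zero. The second has one residual equal to $(B+1)/\min\{1,\lambda\}$ and the rest zero, so its score always exceeds $t+\theta$.

For $j=0,1$, let $P_j$ be the mixture of $P^j$ and these two groups, with respective weights $\alpha/2$, $p$ and $1-\alpha/2-p$, where

$$p=1-\alpha+\varepsilon-\tfrac\alpha2F^0(t)\in[0,1-\alpha/2].$$

Then $P_0(|W|\le t)=1-\alpha+\varepsilon$, and so

$$(1+\varepsilon)\,q_{\alpha-\varepsilon}(P_0)\le t+\varepsilon B\le t+\theta .$$

By (18) and $M\ge4$,

$$P_1(|W|\le t+\theta)\le1-\alpha+\varepsilon-M\varepsilon\le1-\alpha-3\varepsilon .$$

Coverage under $P_1$ therefore forces $\mathbb P_{P_1}(Q>t+\theta)\ge3\varepsilon$. By Step 1,

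$$\mathbb P_{P_0}(Q>t+\theta)\ge3\varepsilon-O(1/K)>\varepsilon .$$

Finally, $\varepsilon\asymp1/\sqrt{\log K}$, and the conclusion of (b) remains true when $\varepsilon$ is decreased. ∎
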